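# Tree depth, length of follow-up, and the sample size required by the Bayesian survival g-formula

Claude

*Autonomous unpublished manuscript*

## Abstract

The g-formula with Bayesian Additive Regression Trees (BART) estimates causal survival curves under sustained treatment strategies. Over a long follow-up almost nobody adheres to a given strategy, so the estimate rests on extrapolation by the trees. We determine the cost of this extrapolation when treatment is restricted only by positivity in each period. For $T$ periods and ensembles of trees of depth $D\le\log_2T$, which may split anywhere in the history, the minimax sample size is $\exp\{\Theta(D\sqrt T)\}$. A depth-capped BART posterior attains this order simultaneously for all static, dynamic and random strategies, with no model for treatment or censoring. No estimator does better, even when the propensity scores are known. In contrast, estimators that are regular in the unrestricted model have variance exponential in $T$. Our bounds follow from a sharp inequality comparing the norms of a function with low-order interactions under two sequentially generated laws.

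## 1 Introduction

The g-formula (Robins, 1986) identifies counterfactual survival curves in the presence of treatment-confounder feedback. Its non-iterative implementation fits a model to each time-varying covariate and each hazard, and then simulates under the strategy of interest (Wen et al., 2021). Building on Achy-Brou et al. (2010), Chen, Hu and Li (2024) replaced the confounders by longitudinal balancing scores and fitted the component models with BART (Chipman et al., 2010). In their simulations, BART improved on weighting and multiply robust estimators mainly in the later periods. They left its frequentist properties open.

The later periods raise a basic difficulty. The fraction of individuals who follow a static strategy for $T$ periods is exponentially small, and the unrestricted efficiency bound grows accordingly (Kallus and Uehara, 2020). A g-formula can avoid this cost only by extrapolating from other treatment histories. Contraction theory for tree priors does not say whether it succeeds, because it measures error under the observed covariate law (Linero and Yang, 2018; Ročková and van der Pas, 2020). Recent BART theory concerns regression or a single period (McCartan and Huang, 2026; Breunig et al., 2025). In off-policy evaluation, guarantees have been obtained under mixing (Hu and Wager, 2023), while exponential lower bounds are known for linear value functions (Wang et al., 2021) and for latent-state models with history-dependent treatment (Jajoo, 2026; Luo et al., 2026). These results do not determine what shallow trees and per-period positivity achieve together.

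Our first contribution is an extrapolation inequality. Consider $m$ variables generated in sequence, each with a nondegenerate conditional law, and a function with interactions of order at most $D$. We show that changing all the conditional laws inflates its $L^2$ norm by at most $\exp\{O(D\sqrt m)\}$. For $D\le\log_2m$, this exponent is sharp in both $D$ and $m$.

Binary sequences of this kind are the sources of Santha and Vazirani (1986). The closest results we know are the anti-concentration bounds that Klivans and Meka (2017) and Gaitonde et al. (2024) developed for learning graphical models. We borrow their idea of following a leading monomial. Kalavasis et al. (2024) also proved transfer inequalities for polynomials, but these depend on density ratios or support probabilities that can be exponential in our setting. To our knowledge, both the $D\sqrt m$ bound and its sharpness are new.

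Our second contribution is the minimax sample size of the tree-based g-formula, up to a constant in the exponent. We give a finite-sample bound for the BART posterior that is uniform over strategies and periods, and a matching lower bound for all estimators.

Section 2 introduces the notation and assumptions. Section 3 states the extrapolation inequality, and Section 4 applies it to the Bayesian g-formula. Section 5 gives three analytic examples, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2 Notation, assumptions and g-formula for discrete survival data

###2.1 Notation and setup

We observe $N$ independent individuals in periods $t=0,\ldots,T-1$. Each period records, in order, a vector $b_t$ with $p\ge1$ coordinates, a binary treatment $A_t$, a censoring indicator $C_{t+1}$ and an event indicator $Y_{t+1}$. The vector $b_t$ is a longitudinal balancing score, for example the confounders themselves. Follow-up ends at the event or at censoring. All conditional laws below refer to individuals still at risk.

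Each coordinate of $b_t$ is binary or continuous. When used as a predictor, a continuous coordinate is clipped to a fixed interval whose interior contains all cut points of the trees. Clipping changes no tree. We list the resulting entries of $(b_0,A_0,\ldots,b_{T-1},A_{T-1})$ as
$$X=(X_1,\ldots,X_m),\qquad m=(p+1)T.$$
Let $h_t(X)$ and $c_t(X)$ be the conditional probabilities of $Y_t=1$ and $C_t=1$ given the preceding entries. Let $P$ be the law obtained by multiplying the successive conditional laws of $X_1,\ldots,X_m$.

### 2.2 Treatment strategies and causal estimands

A strategy $g$ assigns each $A_t$, deterministically or at random, from the preceding entries of $X$. Let $Q^g$ be the law obtained from $P$ by substituting these assignment rules for the observed ones. The survival g-formula is
$$\psi_t^g=1-\mathbb E_{Q^g}\prod_{s=1}^t\{1-h_s(X)\},\qquad t=1,\ldots,T.\tag{1}$$
Under consistency, sequential ignorability and positivity, this is the counterfactual risk by period $t$ (Robins, 1986; see Chen et al., 2024, Theorem 3, for balancing scores). We take (1) as the estimand.

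### 2.3 Assumptions

There are $m$ component models: one for each of the $pT$ score coordinates and one for each of the $T$ hazards. A tree splits on single entries of $X$, at cut points still available at the node, chosen from at most $G$ prespecified points per entry. Fix $B\ge1$, $0<\eta\le1/2$ and $0<\kappa\le1$.

**Assumption 1** (*Component models*). Given the past, the response of component $j$ is Bernoulli with logit $f_j$, or normal with mean $f_j$ and standard deviation $\sigma_j\in[1/B,B]$. Here $f_j$ is a function of the preceding entries of $X$. There is a sum $f_j^*$ of $J$ trees of depth at most $D$, with leaf values in $[-B,B]$, such that $\|f_j^*\|_\infty\le B$ and $\|f_j-f_j^*\|_\infty\le\delta\le1$.

**Assumption 2** (*Positivity*). Let $\nu_i$ be the uniform law if $X_i$ is binary, and the clipped standard normal law otherwise. The conditional density of $X_i$ given $X_1,\ldots,X_{i-1}$, relative to $\nu_i$, lies in $[\eta,1/\eta]$.

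**Assumption 3** (*Retention*). Along every history, $\prod_{t=1}^T(1-h_t)(1-c_t)\ge\kappa$.

Assumption 1 is the period-specific specification of Chen et al. (2024), with an allowance $\delta$ for misspecification. Taking $B$ of order $\log T$ permits hazards of order $1/T$. For treatments, Assumption 2 says that both options remain available in every period. For scores, it holds automatically when their logits, means and log standard deviations are bounded by a constant. Assumption 3 ensures that the study reaches its last period. We make no Markov or mixing assumption.

## 3 A sharp extrapolation inequality

A function has *order at most $D$* if it is a finite sum of bounded measurable functions, each depending on at most $D$ coordinates. Any sum of trees of depth at most $D$ has this property, however many trees it contains.

**Theorem 1.** *Let $\nu_1,\ldots,\nu_m$ be probability measures on arbitrary measurable spaces. Suppose that the successive conditional densities of $P$ relative to them lie in $[\eta,1/\eta]$, and that those of $Q$ are at most $1/\eta$. Put $\ell=\log(1/\eta)$. Every $f$ of order at most $D$, where $D\ge1$, satisfies*
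$$\|f\|_{L^2(Q)}\le\Gamma\|f\|_{L^2(P)},\qquad \Gamma=\exp\{D(5\sqrt{m\ell}+\ell+6)\}.\tag{2}$$

A direct change of measure gives an exponent linear in $m$. The proof, in Appendix A.1, instead cuts the sequence into blocks of length $r$. It changes the measure on only $D$ blocks, at a cost of $\eta^{-r}$ each, and loses a factor $e^{O(D)}$ per block. Balancing $Dr\ell$ against $Dm/r$ gives (2).

**Theorem 2.** *There are absolute constants $c>0$ and $m_0$ with the following property. For $m\ge m_0$ and $1\le D\le\log_2m$, there exist a law $P$ on $\{0,1\}^m$, with all successive conditional probabilities in $[1/4,3/4]$, and a function $f$ of order at most $D$, such that*
$$f(1,\ldots,1)=\|f\|_\infty=1,\qquad \|f\|_{L^2(P)}\le e^{-cD\sqrt m}.$$

Taking $Q$ to be the point mass at $(1,\ldots,1)$ shows that the exponent in (2) has the correct order. For $D=1$, the law $P$ steers a weighted sum toward zero, in the spirit of the biased coin of Efron (1971) and the feedback scheme of Schalkwijk and Kailath (1966). Powers of that sum give only the exponent $\sqrt{Dm}$, because one unlucky block spoils every factor at once.

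To reach $D\sqrt m$, we construct a polynomial that shrinks by a factor $e^{-cD}$ per block on average and recovers from a number of unlucky blocks proportional to $D$. Recovery uses factors with geometrically increasing memory lengths. The proof is in Appendix A.2.

## 4 Bayesian inference for causal effects of treatment strategies

### 4.1 Model specification via Bayesian Additive Regression Trees

The components receive independent priors, each with $J$ trees. A node at depth $d<D$ that has an available split is split with probability $0.95(1+d)^{-2}$. Its variable and cut point are chosen uniformly from those available, and leaf values are independent $\mathcal N(0,1/(16J))$. These are the defaults used by Chen et al. (2024).

We impose two restrictions: nodes at depth $D$ are terminal, and each ensemble is conditioned to have supremum norm at most $B+1$. Each standard deviation is uniform on $[1/(2B),2B]$. Baseline coordinates are modeled in the same way as later ones. We write $\psi_t^g(\theta)$ for (1) evaluated at component parameters $\theta$.

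### 4.2 Posterior inference

**Theorem 3.** *Suppose that Assumptions 1–3 hold, and put*
$$M=\max\{m,2^D,G,e^B,1/\kappa\},\qquad \varepsilon_N^2=\delta^2+\frac{J^2\log N}{N}.$$
*There is an absolute constant $C$ such that, for every $N\ge2$,*
$$\mathbb E\,\Pi\Big(\sup_{g,\;t\le T}|\psi_t^g(\theta)-\psi_t^g|>M^C\,\Gamma\,\varepsilon_N\;\Big|\;\text{data}\Big)\le\frac1N.$$

The proof is in Appendix A.3. One fit serves every strategy, including a strategy chosen after seeing the data. By Jensen's inequality, the expected uniform error of the posterior mean is at most $M^C\Gamma\varepsilon_N+1/N$.

The bound also reflects dimension reduction. Replacing $p$ confounders by one score changes $m$ in the exponent from $(p+1)T$ to $2T$, provided that the assumptions hold for the score.

### 4.3 Minimax optimality

**Theorem 4.** *Let $T\ge m_0$, $1\le D\le\log_2T$, $J\ge(T+1)^D$, $B\ge\log(4T)$ and $\kappa\le1/5$. Let $g$ be "always treat". There are two laws satisfying Assumptions 1–3 with $\delta=0$, with no censoring and a common known treatment mechanism, such that every estimator satisfies*
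$$\mathbb E|\widehat\psi-\psi_T^g|\ge\frac1{12}\min\Big\{1,\frac{e^{cD\sqrt T}}{\sqrt N}\Big\}$$
*under at least one of them.*

The proof is in Appendix A.4. The condition on $J$ lets the ensemble contain all treatment interactions of order $D$.

To combine the bounds, fix $p$, $G$, $\eta\le1/2$ and $\kappa\le1/5$. Set $\delta=0$, $B=\log(4T)$ and $J=(T+1)^D$. Let $N^*(T,D)$ be the least sample size at which some estimator has $\mathbb E\sup_{g,t}|\widehat\psi_t^g-\psi_t^g|\le1/20$ under every law satisfying Assumptions 1–3.

**Corollary 1.** *There are constants $c_1,c_2>0$, independent of $T$ and $D$, such that for all sufficiently large $T$ and all $1\le D\le\log_2T$,*
$$\exp(c_1D\sqrt T)\le N^*(T,D)\le\exp(c_2D\sqrt T).$$
*The BART posterior mean attains the upper bound.*

Indeed, Theorem 4 gives the first inequality. Theorem 3 gives the second, because $\log(M^CJ)=O(D\log T)$. For fixed depth, $N$ individuals therefore support a follow-up of order $(\log N)^2$ periods in the worst case.

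## 5 Examples

### 5.1 Weighting and multiply robust estimators

Take any law satisfying Assumptions 1–3, and let $g$ be "always treat". Add $u\,\mathbb 1(A_0=\cdots=A_{T-1}=1)$ to the logit of the last hazard. At $u=0$, the Fisher information is at most $(1-\eta/2)^T/4$, and the derivative of $\psi_T^g$ is at least $\kappa e^{-B-1}/4$. Every estimator that is regular in the unrestricted model thus has asymptotic variance at least
$$\tfrac14\kappa^2e^{-2B-2}(1-\eta/2)^{-T}.$$
This covers the usual inverse probability weighted, augmented and targeted estimators under their standard asymptotics. Their exponential cost is present at every such law with $B=O(\log T)$ and fixed $\eta,\kappa$.

### 5.2 Cumulative summaries of the history

Chen et al. (2024) also allow trees to split on cumulative sums of past scores. A single such split can restore the exponential cost.

Let the treatments be fair coins, and let a binary score satisfy $\mathbb P(b_{t+1}=1\mid\text{past})=1/4+A_t/2$. By Hoeffding's inequality, the event $\sum_{t=1}^{T-1}b_t>5(T-1)/8$ has probability at most $e^{-(T-1)/32}$ under $P$. Under "always treat", it has probability at least $1-e^{-(T-1)/32}$. Using its indicator in the argument of Appendix A.4 gives an exponential sample size. The summary has few predictors, but a split on it is an interaction of high order.

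### 5.3 Positivity along the strategy alone

Let $T$ be even and $f=T^{-1}\sum_t(2A_t-1)$. Give treatment with probability $1/4$ until $T/2$ untreated periods have accumulated, and with probability one afterwards. The probability of following "always treat" is at least $1/4$ in every period.

Nevertheless, $f=0$ except with probability $e^{-T/8}$ at most, while $f(1,\ldots,1)=1$. Appendix A.4 again gives an exponential sample size, now for an additive model. Extrapolation thus needs a positive chance of departing from the strategy as well as of following it.

## 6 Discussion

We have shown that the tree-based survival g-formula has minimax sample size $\exp\{\Theta(D\sqrt T)\}$, and that a BART posterior attains it. Shallow trees remove the exponential dependence on the length of follow-up, but per-period positivity does not make that dependence polynomial.

The results have several limitations. First, the constants are far from optimized, so the bounds describe growth rates and are not suitable for planning a study. The least favorable treatment mechanism is designed to conceal a particular function, and individual studies may be much easier. Second, we analyze the exact posterior with a depth cap and with the balancing scores taken as given. We do not address Markov chain mixing, estimation of the scores, or coverage of credible intervals. Third, Theorem 1 remains subexponential whenever $D=o(\sqrt m)$, but we prove its sharpness only up to logarithmic depth.

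## Appendix A: Proofs

Auxiliary notation is local to each subsection.

### A.1 Proof of Theorem 1

**Step 1: a dominating seminorm.** For bounded measurable $h\ge0$, define the following operation on coordinate $i$:
$$\mathcal E_ih=\sup\Big\{\int hu\,d\nu_i:0\le u\le\eta^{-1},\ \int u\,d\nu_i=1\Big\}=\inf_{z\in\mathbb Q}\Big\{z+\eta^{-1}\int(h-z)_+\,d\nu_i\Big\}.$$
The second expression is the usual formula for conditional value at risk (Rockafellar and Uryasev, 2000). It shows that measurability in the other coordinates is preserved.

Put $\|F\|=(\mathcal E_1\cdots\mathcal E_mF^2)^{1/2}$. Then $\|F\|_{L^2(Q)}\le\|F\|$. Each one-coordinate operation $(\mathcal E_iF^2)^{1/2}$ is a supremum of $L^2$ seminorms, is monotone in $|F|$, and dominates the $L^2(\nu_i)$ norm. Hence $\|\cdot\|$ is a seminorm. By Minkowski's integral inequality, averaging any coordinate against $\nu_i$ is a contraction for it.

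Divide the coordinates into $n=\lceil m/r\rceil$ consecutive blocks of length at most $r$. Let $E_k$ average block $k$ against its reference measure. Write $|\cdot|_1$ for the seminorm on the first block, and $P_1$ for that block's law. The density bounds give
$$\|h\|_{L^2(P_1)}\le|h|_1\le\eta^{-r}\|h\|_{L^2(P_1)}.\tag{3}$$
Moreover, $\|F\|=|\,x\mapsto\|F(x,\cdot)\|\,|_1$, where the inner seminorm acts on the remaining blocks.

**Step 2: weighted components.** Use the Hoeffding decomposition over blocks,
$$f=\sum_Sf_S,\qquad f_S=\prod_{k\in S}(I-E_k)\prod_{k\notin S}E_kf.$$
Here $f_S=0$ for $|S|>D$. With $\lambda=20$, set
$$F_d=\sum_{|S|=d}\lambda^{\sum_{k\in S}k}f_S,\qquad a_d(f)=\|F_d\|.$$
We claim that, for $0\le d\le D$ and $K=5\lambda^D$,
$$a_d(f)\le K^n\eta^{-dr}\|f\|_{L^2(P)}+\sum_{j>d}a_j(f).\tag{4}$$

**Step 3: induction on $n$.** The claim is immediate for $n=0$. For the induction step, write $F_j=U_j+V_j$ with $U_j=E_1F_j$. Put $u_j=\|U_j\|$ and $v_j=\|V_j\|$, so that
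$$u_j\le a_j(f),\qquad v_j\le2a_j(f),\qquad a_j(f)\le u_j+v_j.$$

Fix the first block at $x$, renumber the others from one, and call the resulting function $f^x$. Its weighted component of order $j$ is $\lambda^{-j}\{U_j+\lambda^{-1}V_{j+1}(x,\cdot)\}$. Thus $\alpha_j(x)=a_j(f^x)$ satisfies
$$|\alpha_j|_1=\lambda^{-j}\|U_j+\lambda^{-1}V_{j+1}\|.\tag{5}$$
Put $R=\sum_{j>d}a_j(f)$ and $Z=K^{n-1}\eta^{-dr}\|f\|_{L^2(P)}$. By (5),
$$\sum_{j>d}|\alpha_j|_1\le2\lambda^{-d-1}R,\qquad |\alpha_d|_1\le\lambda^{-d}(u_d+2R/\lambda).\tag{6}$$

Apply the induction hypothesis at order $d$ to $f^x$, under the conditional law given $x$, and take $L^2(P_1)$ norms. This gives $\|\alpha_d\|_{L^2(P_1)}\le Z+2\lambda^{-d-1}R$. Since $u_d\le\lambda^d\alpha_d(x)+\lambda^{-1}\|V_{d+1}(x,\cdot)\|$ for every $x$,
$$u_d\le\lambda^dZ+4R/\lambda.\tag{7}$$

For $d\ge1$, apply the hypothesis at order $d-1$ and take $|\cdot|_1$ instead. By (3), this costs one extra factor $\eta^{-r}$. Using (6),
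$$|\alpha_{d-1}|_1\le Z+\lambda^{-d}(u_d+4R/\lambda).$$
The operator $I-E_1$ has norm at most two and maps $U_{d-1}+\lambda^{-1}V_d$ to $\lambda^{-1}V_d$. Hence (5) yields
$$v_d\le2\lambda^d|\alpha_{d-1}|_1\le2\lambda^dZ+2u_d+8R/\lambda.$$
The final bound also holds for $d=0$, since $v_0=0$. Together with (7), it gives $a_d(f)\le5\lambda^dZ+20R/\lambda$. This proves (4).

**Step 4: removing the weights.** Downward induction on $d$ in (4) gives
$$\sum_da_d(f)\le2^{D+1}K^n\eta^{-Dr}\|f\|_{L^2(P)}.$$
The contraction $\prod_k\{\lambda^{-k}I+(1-\lambda^{-k})E_k\}$ maps $\sum_dF_d$ to $f$. Therefore
$$\|f\|_{L^2(Q)}\le\|f\|\le(4\cdot100^{\,n}\eta^{-r})^D\|f\|_{L^2(P)}.$$
Take $r=\lceil(m\log100/\ell)^{1/2}\rceil$. The logarithm of the expression in parentheses is at most $\log400+2(m\ell\log100)^{1/2}+\ell$, which proves (2). ∎

### A.2 Proof of Theorem 2

We use bits in $\{-1,1\}$. It suffices to construct a nonzero polynomial $f$ of degree at most $D$ with $\|f\|_{L^2(P)}\le e^{-cD\sqrt m}\|f\|_\infty$. Rescaling $f$ and relabeling the two values of each bit then places its maximum as required.

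Let $\lambda=32$ and $\gamma=1/(3\lambda)$. Let $r$ be the power of two in $(\sqrt m/2,\sqrt m]$, and form $n=\lfloor m/r\rfloor$ blocks of length $r$. Leftover bits are fair coins. Below, time is measured in blocks.

**Step 1: controlling many averages with one block.** Suppose that an integer $q$ satisfies $r\ge\max\{8q^2,32q/\gamma^4\}$. There exist $q$ unbiased, four-wise independent signs on a uniform probability space whose size is a power of two at most $8q^2$ (Alon et al., 1986). Repeating that space gives such signs $\varphi_1,\ldots,\varphi_q$ on $\{1,\ldots,r\}$. For the bits $x_{t,l}$ of block $t$, define $q$ *channels*
$$\xi_t[j]=r^{-1}\sum_{l=1}^r\varphi_j(l)x_{t,l}\in[-1,1].$$

Consider a target $v=v'+v''\in\mathbb R^q$, determined by earlier blocks, with $\|v'\|_2\le\gamma$ and $\|v''\|_1\le1/4$. Draw the bits of the block conditionally independently, with means
$$\operatorname{clip}_{[-1/4,1/4]}\Big(\sum_jv'_j\varphi_j(l)\Big)+\sum_jv''_j\varphi_j(l).$$
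All conditional probabilities then lie in $[1/4,3/4]$.

Clipping changes a number $z$ by at most $z^2$. Bessel's inequality and four-wise independence therefore give $\|\mathbb E\xi_t-v\|_2\le\sqrt3\gamma^2$, where expectation is conditional on earlier blocks. Hoeffding's inequality, applied on a $1/2$-net of the unit sphere, gives
$$\mathbb P(\|\xi_t-\mathbb E\xi_t\|_2>\gamma^2)\le5^qe^{-r\gamma^4/8}\le\beta:=e^{-r\gamma^4/16}.$$
Call the block *good* if $\|\xi_t-v\|_2\le3\gamma^2$, and *bad* otherwise. Given any past, a block is bad with probability at most $\beta$.

**Step 2: degree one.** Take $q=1$, $Z(0)=0$ and $Z(t)=\lambda Z(t-1)+\xi_t$. Up to and including the first bad block, use the target $-\lambda Z(t-1)$, and afterwards use zero. While all blocks are good, $|Z(t)|\le3\gamma^2$. The next target is then admissible because $3\lambda\gamma^2=\gamma$.

The linear function $f=\lambda^{1-n}Z(n)$ has $\|f\|_\infty\ge1$, and
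$$\mathbb E_Pf^2/\|f\|_\infty^2\le\lambda^{2-2n}+n\beta.$$
This proves the theorem when $D$ is bounded by an absolute constant.

For the remaining case, let $k=\lfloor D/C_1\rfloor\ge16$, where the absolute constant $C_1\ge1000$ is fixed in Step 5. Set
$$K=\lfloor k/16\rfloor,\quad \Delta=16k,\quad W_i=4^i\Delta\ \ (1\le i\le k),\quad W=W_k,\quad V=\lambda^{4k}.$$
We use $q=W+1+V$ channels. Since $q\le2V\le2m^{1/50}$, the conditions of Step 1 and $n\ge10W$ hold for large $m$. The estimates in Steps 4–6 concern histories with at most $K$ bad blocks. The rules defining $P$ apply to all histories.

**Step 3: registers.** Every block $s$ starts a *register*
$$Z_s(u)=\sum_{t=s}^u\lambda^{u-t}\xi_t[j(s)],\qquad s\le u\le s+W,$$
where $j(s)=1+(s\bmod(W+1))$ and $Z_s(s-1)=0$. Registers running at the same time use different channels. Their targets are as follows.

- If block $s-1$ is bad, register $s$ is *triggered*. Its target is $1/8$ in block $s$, and zero afterwards.
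- Otherwise, including when $s=1$, it is *held*. Its target in block $u$ is $-\lambda Z_s(u-1)$, up to and including the next bad block. It is then released, with target zero.

After a good block, the vector of held registers has norm at most $3\gamma^2$. After a bad block, none is held. Their targets therefore always form an admissible $v'$. A trigger contributes $1/8$ to $\|v''\|_1$.

Let $\mathcal B$ consist of the bad blocks and their immediate successors. Let $\tau(s)$ be its first element at or after $s$, or infinity if there is none. Summing a geometric series gives
$$|Z_s(u)|\le2\lambda^{(u-\tau(s))_+}.\tag{8}$$
If register $s$ is triggered and block $s$ is good, then, whatever happens later,
$$|Z_s(u)|\ge\lambda^{u-s}\Big(\frac18-3\gamma^2-\frac1{\lambda-1}\Big)\ge\lambda^{u-s-1}.\tag{9}$$

**Step 4: a scale that rises after every bad block.** Define
$$H_i(t)=1+\sum_{s\ge1}\ \sum_{u=s}^{\min(s+W_i,\,t-1)}\lambda^{-2(t-u)}Z_s(u)^2,\qquad S_t=\lambda^{-k(t-1)}\prod_{i=1}^kH_i(t).$$
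The scale $S_t$ is a positive polynomial of degree at most $2k$ in the blocks before $t$, and $S_1=1$. Since $H_i(t+1)\ge\lambda^{-2}H_i(t)$,
$$S_{t+1}\ge\lambda^{-3k}S_t.\tag{10}$$

Put
$$\rho_i(t)=\max_{\tau\in\mathcal B}\big[\min\{t-\tau,\ 2W_i-(t-\tau)\}\big]_+,$$
with value zero if $\mathcal B$ is empty. By (8), each summand of $H_i(t)$ is at most $4\lambda^{2\rho_i(t)}$. If $t-u>W_i$, it is also at most $4\lambda^{-2(t-u-W_i)}$. There are at most $W_i+1$ summands for each $u$. Consequently,
$$H_i(t)\le5(W+1)^2\lambda^{2\rho_i(t)}\le\lambda^{2\rho_i(t)+2k}.\tag{11}$$
As $\rho_i\le W_i$ and $\sum_iW_i\le4W/3$,
$$S_t\le\lambda^{-k(t-1)+3W+2k^2}.\tag{12}$$

The key property is that
$$S_{\tau+\Delta}\ge\lambda^{4k^2}S_\tau\qquad\text{if block $\tau$ is bad and }\tau+\Delta\le n+1.\tag{13}$$
To prove it, call level $i$ *critical* if some $\tau'\in\mathcal B$ has age $\tau-\tau'\in[W_i/2,2W_i)$. These intervals are disjoint. Thus at most $|\mathcal B|\le2K\le k/8$ levels are critical. For each of them, $H_i(\tau+\Delta)\ge\lambda^{-2\Delta}H_i(\tau)$.

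For a noncritical level, let $a$ be the largest age in $[0,W_i/2)$ of an element of $\mathcal B$. It exists because $\tau\in\mathcal B$, and $\rho_i(\tau)=a$. There are at most $K$ bad blocks, so some good block $s\in[\tau-a,\tau-a+K]$ starts a triggered register. We have
$$a+\Delta-K\le\tau+\Delta-s\le W_i.$$
The summand with this $s$ and $u=\tau+\Delta-1$ gives, by (9),
$$H_i(\tau+\Delta)\ge\lambda^{2(a+\Delta-K-3)}.$$
Comparing with (11) and using $K+3\le k$, this level grows by at least $\lambda^{2(\Delta-2k)}=\lambda^{7\Delta/4}$. Combining the levels,
$$\log_\lambda\frac{S_{\tau+\Delta}}{S_\tau}\ge\frac{7k}8\cdot\frac{7\Delta}4-\frac k8\cdot2\Delta-k\Delta=\frac9{32}k\Delta\ge4k^2.$$
This proves (13).

**Step 5: writing a number accurately in one block.** We use a standard amplifying polynomial (see Buhrman et al., 2007). Let $d_0=\lceil128^2\log V\rceil$ and
$$\pi(z)=\mathbb P\Big[\operatorname{Bin}\Big(d_0,\frac12+\frac{z-1/16}4\Big)>\frac{d_0}2\Big],\qquad -1\le z\le1.$$
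This is a polynomial of degree at most $d_0$, with values in $[0,1]$. By Hoeffding's inequality, $\pi(z)\le V^{-2}$ for $z\le1/32$, and $\pi(z)\ge1-V^{-2}$ for $z\ge3/32$. On the remaining $V$ channels, define
$$\Phi(\xi)=\sum_{j=1}^V(-1+2j/V)\,\pi(\xi[W+1+j]).$$
Always $|\Phi|\le V$.

To *aim at* $z\in[-1,1]$, choose $j$ with $|-1+2j/V-z|\le2/V$. Give that channel target $1/8$, and give the other $V-1$ channels target zero. With a possible trigger included, $\|v''\|_1\le1/4$. In a good block,
$$|\Phi(\xi_t)-z|\le3/V\le\lambda^{-3k}.\tag{14}$$

Our polynomial is
$$f=\sum_{t=1}^nS_t\,\Phi(\xi_t).$$
Fix $C_1$ so that $2k+d_0\le C_1k$ for every $k$. Then $f$ has degree at most $D$.

**Step 6: canceling the running total.** Fix $y_1\in\{0,-1\}$ and let $y_{t+1}=y_t+S_t\Phi(\xi_t)$. If $|y_t|\le S_t$, aim at $-y_t/S_t$. Otherwise, aim at zero. This completes the definition of a law for each choice of $y_1$. By (10) and (14):

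- If block $t$ is good and $|y_t|\le S_t$, then $|y_{t+1}|\le S_{t+1}$.
- If it is good and $|y_t|>S_t$, then $|y_{t+1}|\le(1+3/V)|y_t|$.
- If it is bad, then $|y_{t+1}|\le|y_t|+VS_t$.

Let $t_0\le n+1$ be the last index with $|y_{t_0}|\le S_{t_0}$. It exists because $S_1=1$. If $t_0\le n$, block $t_0$ is bad. Since $K\Delta\le k^2$ and $(1+3/V)^{k^2}\le2$, for $t_0<t\le\min(n+1,t_0+K\Delta)$ we have
$$S_t<|y_t|\le2(K+1)V\max_{\substack{t_0\le s<t\\ s\text{ bad}}}S_s\le\lambda^{5k}\max_{\substack{t_0\le s<t\\ s\text{ bad}}}S_s.\tag{15}$$

Suppose that $t_0+K\Delta\le n+1$, and put $\tau_1=t_0$. Given a bad block $\tau_j\in[t_0,t_0+(j-1)\Delta]$ with $j\le K$, compare (13) and (15) at $t=\tau_j+\Delta$. There must be a bad block $\tau_{j+1}\in[t_0,\tau_j+\Delta)$ with $S_{\tau_{j+1}}>S_{\tau_j}$. This produces $K+1$ distinct bad blocks, a contradiction.

Hence $t_0>n+1-k^2$. By (12) and (15), or by (12) alone if $t_0=n+1$,
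$$|y_1+f|=|y_{n+1}|\le\lambda^{5k-k(n-k^2)+3W+2k^2}\le\lambda^{-kn+4W}\le\lambda^{-kn/2}.\tag{16}$$

**Step 7: conclusion.** Under either law, more than $K$ blocks are bad with probability at most $(n\beta)^{K+1}$. For large $m$, this is at most $(n\beta)^{k/16}<1$.

The polynomial $f$ is the same for both laws. Taking $y_1=-1$ in (16) shows that $\|f\|_\infty\ge1/2$. Let $P$ be the law with $y_1=0$. Then
$$\frac{\mathbb E_Pf^2}{\|f\|_\infty^2}\le4\lambda^{-kn}+(n\beta)^{k/16}\le e^{-2cD\sqrt m}$$
for an absolute $c>0$, because $n$ and $r$ have order $\sqrt m$ and $k\ge D/(2C_1)$. ∎

### A.3 Proof of Theorem 3

We follow the testing argument of Ghosal et al. (2000), keeping track of the horizon. The letter $C$ denotes absolute constants that may change between occurrences.

**Step 1: one component.** The likelihood and prior factor over components. Fix one component, with true parameter $\theta_0=(f_0,\sigma_0)$ and approximating ensemble $f^*$. Omit $\sigma$ for a binary response.

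Let $p_\theta$ be the joint density of the at-risk indicator, the predictors and the response, with the first two kept at their true law. Write $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$.

Consider two response laws with logits or means $a,a'\in[-B-1,B+1]$ and standard deviations in $[1/(2B),2B]$. Put $z=|a-a'|+|\sigma-\sigma'|$. The explicit Bernoulli and normal formulas give
$$M^{-C}z\le H\le M^Cz,\qquad \chi^2\le M^Cz^2\ \text{ when }z\le M^{-C}.\tag{17}$$
We may assume that $\delta+2/N$ meets the last condition. Otherwise the theorem is trivial after its constant is increased.

**Step 2: prior mass and entropy.** Every possible tree has prior probability at least $(25D^2mG)^{-2^D}$ before conditioning on the supremum norm.

Let $\mathcal U$ be the set of parameters with the tree structures of $f^*$, with each leaf within $1/(JN)$ of its value in $f^*$, and with $|\sigma-\sigma_0|\le1/(2BN)$. This set satisfies the norm restriction, so conditioning only increases its mass. The Gaussian leaf density gives
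$$-\log\Pi(\mathcal U)\le CJ2^D\{\log(MJN)+JB^2\}\le M^CJ^2\log N.$$
By (17), on $\mathcal U$ we also have $\int p_{\theta_0}^2/p_\theta\le1+M^C\varepsilon_N^2$.

There are at most $(25D^2mG)^{J2^D}$ choices of tree structures. For each, the allowed functions lie in a ball of radius $B+1$ in a space of dimension at most $J2^D$. Thus any $1/N$-separated parameter set, in the distance $\|f-f'\|_\infty+|\sigma-\sigma'|$, has log cardinality at most $M^CJ^2\log N$.

Choose $K=M^CN\varepsilon_N^2$ large enough to bound this entropy, $-\log\Pi(\mathcal U)$, $N\sup_{\mathcal U}\log\int p_{\theta_0}^2/p_\theta$ and $\log(3mN)$. Put $\epsilon^2=32K/N$. Increasing $C$ if necessary, parameter distance at most $1/N$ implies Hellinger distance at most $\epsilon/2$.

**Step 3: contraction under the observed law.** We use the Le Cam–Birgé testing theorem (Ghosal et al., 2000, Section 7). If $H(p_0,p_1)\ge\epsilon$, there is a test of $p_0$ against $\{p:H(p,p_1)\le\epsilon/2\}$, based on $N$ observations, with both errors at most $e^{-N\epsilon^2/8}$.

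Apply it to a maximal $1/N$-separated subset of $\mathcal A=\{\theta:H(p_\theta,p_{\theta_0})>\epsilon\}$, and take the maximum of the tests. The resulting test has type I error at most $e^{-3K}$, and type II error at most $e^{-4K}$ on $\mathcal A$.

Let $I_N=\int\prod_i(p_\theta/p_{\theta_0})(O_i)\,d\Pi(\theta)$, where $O_i$ denotes the component data of individual $i$. Jensen's inequality on $\mathcal U$ gives $\mathbb E(1/I_N)\le e^{2K}$. Thus $\mathbb P(I_N<e^{-3K})\le e^{-K}$. Bayes' formula and Fubini's theorem now yield
$$\mathbb E\,\Pi(\mathcal A\mid\text{data})\le e^{-3K}+e^{-K}+e^{3K}e^{-4K}\le\frac1{mN}.\tag{18}$$

**Step 4: transfer to every strategy.** By Assumption 3, the at-risk subprobability law of the predictors dominates $\kappa$ times their marginal law under $P$. Outside $\mathcal A$, (17) therefore implies
$$\|f-f_0\|_{L^2(P)}+|\sigma-\sigma_0|\le M^C\varepsilon_N.$$

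The difference $f-f^*$ has order at most $D$. Every $Q^g$ meets the conditions of Theorem 1, because a binary assignment rule has density at most $2\le1/\eta$. Applying that theorem and using $\|f^*-f_0\|_\infty\le\delta$ gives
$$\sup_g\|f-f_0\|_{L^2(Q^g)}\le M^C\Gamma\varepsilon_N.$$

Couple the true and fitted simulations under $g$ maximally at each component, until their first disagreement. The probability of a first disagreement at a given component is at most the $Q^g$-expected total variation distance between its two response laws. By (17), this is at most $M^C\Gamma\varepsilon_N$. Summing over the $m$ components bounds the error in (1) for every $g$ and $t$. A union bound using (18) completes the proof. ∎

### A.4 Proof of Theorem 4

Apply Theorem 2 with $m=T$, and use its law as the treatment mechanism. Let all score coordinates be independent fair coins or standard normal variables, and allow no censoring. The first $T-1$ hazards have logit $-B$. Under the two laws, the last hazard has logit
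$$\pm u\,f(A_0,\ldots,A_{T-1}),\qquad u=\min\{1,e^{cD\sqrt T}/\sqrt N\}.$$

The function $f$ is a sum of at most $(T+1)^D$ Walsh monomials of degree at most $D$, with coefficients in $[-1,1]$. Each is a tree of depth at most $D$. Hence Assumptions 1 and 2 hold. Survival through period $T-1$ has probability at least $3/4$ along every history. Assumption 3 follows because $\tfrac34(1+e)^{-1}>1/5$.

Under "always treat", the two risks differ by at least $\tfrac34\tanh(u/2)\ge u/3$. Bernoulli laws with logits $a,a'$ have Kullback–Leibler divergence at most $(a-a')^2/8$. The divergence between the two samples is therefore at most
$$\tfrac12Nu^2\,\mathbb E_Pf^2\le\tfrac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. The sum of the two expected absolute errors is thus at least $(u/3)(1-1/2)$, so one of them is at least $u/12$. ∎

## References

Achy-Brou, A. C., Frangakis, C. E. and Griswold, M. (2010). Estimating treatment effects of longitudinal designs using regression models on propensity scores. *Biometrics* 66, 824–833.

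Alon, N., Babai, L. and Itai, A. (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms* 7, 567–583.

Breunig, C., Liu, R. and Yu, Z. (2025). Robust semiparametric inference for Bayesian additive regression trees. arXiv:2509.24634.

Buhrman, H., Newman, I., Röhrig, H. and de Wolf, R. (2007). Robust polynomials and quantum algorithms. *Theory of Computing Systems* 40, 379–395.

Chen, X., Hu, L. and Li, F. (2024). A flexible Bayesian g-formula for causal survival analyses with time-dependent confounding. arXiv:2402.02306.

Chipman, H. A., George, E. I. and McCulloch, R. E. (2010). BART: Bayesian additive regression trees. *Annals of Applied Statistics* 4, 266–298.

Efron, B. (1971). Forcing a sequential experiment to be balanced. *Biometrika* 58, 403–417.

Gaitonde, J., Moitra, A. and Mossel, E. (2024). Bypassing the noisy parity barrier: learning higher-order Markov random fields from dynamics. arXiv:2409.05284.

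Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000). Convergence rates of posterior distributions. *Annals of Statistics* 28, 500–531.

Hu, Y. and Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Annals of Statistics* 51, 1561–1585.

Jajoo, P. (2026). Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135.

Kalavasis, A., Zadik, I. and Zampetakis, M. (2024). Transfer learning beyond bounded density ratios. arXiv:2403.11963.

Kallus, N. and Uehara, M. (2020). Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *Journal of Machine Learning Research* 21(167), 1–63.

Klivans, A. and Meka, R. (2017). Learning graphical models using multiplicative weights. *Proceedings of FOCS*.

Linero, A. R. and Yang, Y. (2018). Bayesian regression tree ensembles that adapt to smoothness and sparsity. *Journal of the Royal Statistical Society B* 80, 1087–1110.

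Luo, Y., Zhou, P., Qin, Z., Wang, J., Fu, Z., Liu, Y. and Chen, C. (2026). Revealing after overwriting: an exponential POMDP OPE lower bound under history-dependent logging. arXiv:2610.05063.

McCartan, C. and Huang, M. (2026). Seeing the forest for the trees: the Gaussian process limit of BART. arXiv:2607.28844.

Robins, J. M. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. *Mathematical Modelling* 7, 1393–1512.

Rockafellar, R. T. and Uryasev, S. (2000). Optimization of conditional value-at-risk. *Journal of Risk* 2, 21–41.

Ročková, V. and van der Pas, S. (2020). Posterior concentration for Bayesian regression trees and forests. *Annals of Statistics* 48, 2108–2131.

Santha, M. and Vazirani, U. V. (1986). Generating quasi-random sequences from semi-random sources. *Journal of Computer and System Sciences* 33, 75–87.

Schalkwijk, J. P. M. and Kailath, T. (1966). A coding scheme for additive noise channels with feedback, I. *IEEE Transactions on Information Theory* 12, 172–182.

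Wang, R., Foster, D. P. and Kakade, S. M. (2021). What are the statistical limits of offline RL with linear function approximation? *Proceedings of ICLR*.

Wen, L., Young, J. G., Robins, J. M. and Hernán, M. A. (2021). Parametric g-formula implementations for causal survival analyses. *Biometrics* 77, 740–753.
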